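# Sharp bracketing conditions for the uniform CLT under interlaced mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which bounds $H(\varepsilon)$ on the $L^2$ bracketing entropy guarantee the uniform central limit theorem for every strictly stationary $\rho^*$-mixing sequence. When no mixing rate is imposed, a nonincreasing bound does so if and only if $\int_0^1H<\infty$. Suppose next that $\rho^*(n)\le e^{-R(n)}$, where $R$ increases to infinity and $R(x)/\sqrt x$ is nonincreasing, and that $\varepsilon H(\varepsilon)$ is monotone. The necessary and sufficient condition is then $\int_\delta^1H(\varepsilon)R(\varepsilon/\delta)^{-1/2}\,d\varepsilon\to0$ as $\delta\to0$. At the rate $\exp(-cn^\gamma)$, $0<\gamma<1$, the bound $\varepsilon^{-\xi}$ suffices if and only if $\xi<\max(1,2\gamma)$. In particular, Ossiander's theorem fails at every stretched exponential rate. The positive results allow unbounded classes, and the counterexamples are uniformly bounded.

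*MSC:* primary 60F17; 60F05; 60G10

*Keywords:* Bracketing; Chaining; Empirical processes; Interlaced mixing; Maximal correlation; Stochastic equicontinuity

## 1. Introduction

Consider a strictly stationary sequence $X=(X_i)_{i\in\mathbb Z}$ with marginal law $P$, a class $\mathscr F\subset L^2(P)$, and the empirical process

$$Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad f\in\mathscr F .$$

We call $\mathscr F$ a *Donsker class* for $X$ if $Z_n$ converges in law in $l^\infty(\mathscr F)$ to a tight Gaussian process. When $\mathscr F$ is totally bounded in $L^2(P)$, this follows from two properties (see [19]; outer probabilities are understood).

(i) The finite dimensional laws of $Z_n$ have Gaussian limits.

(ii) For each $\eta>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{\|f-g\|_2<\delta}|Z_n(f-g)|>\eta\Big)=0. \tag{1}$$

For independent observations, Ossiander [15] obtained (1) from

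$$\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\|\cdot\|_2,\mathscr F)}\,d\varepsilon<\infty . \tag{2}$$

Doukhan, Massart and Rio [10] extended her theorem, with a stronger norm, to sequences with summable $\beta$-mixing coefficients. Such sequences can be coupled with independent blocks.

Much less is known when there is no coupling. Andrews and Pollard [1] treated strongly mixing sequences by means of moment inequalities. Ben Hariz [3] showed that, for a bounded class, a Rosenthal inequality of order $p$ gives equicontinuity under

$$\int_0^1N_{[\,]}^{1/p}(\varepsilon,\|\cdot\|,\mathscr F)\,d\varepsilon<\infty ,$$

the norm being the one in the inequality. He applied this to $\alpha$-mixing, $\rho$-mixing and Gaussian sequences. Sequential versions are in [14, 17]. Conditions of this form allow only polynomial bracketing numbers. For geometric strong mixing, [3] also contains an entropy condition. Dedecker, Kroll, Merlevède and Wendler [9] recently improved it, and came within a logarithmic factor of (2) for classes with an envelope in $L^p$, $p>2$.

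Ben Hariz interprets such conditions as a balance between the dependence of the sequence and the size of the class. Our purpose is to compute this balance for interlaced mixing. Write $\rho(\mathscr A,\mathscr B)$ for the maximal correlation of two $\sigma$-fields, and put

$$\rho^*(n)=\sup\big\{\rho\big(\sigma(X_i,i\in A),\sigma(X_i,i\in B)\big):\ A,B\subset\mathbb Z\text{ finite},\ \operatorname{dist}(A,B)\ge n\big\}.$$

The sequence is *$\rho^*$-mixing* if $\rho^*(n)\to0$; see [6] for a survey.

This is a natural setting for the question, because the scalar theory requires no rate. Bradley [5] proved that for every $\rho^*$-mixing strictly stationary sequence and every $f\in L^2(P)$,

$$\sigma^2(f)=\lim_n\operatorname{Var}Z_n(f)\ \text{ exists},\qquad Z_n(f)\Rightarrow N(0,\sigma^2(f)). \tag{3}$$

So (i) always holds. Rosenthal inequalities of all orders also hold with the ordinary $L^2$ norm [7, 16, 18]. Inserted in [3], they cover bounded classes with polynomial bracketing numbers.

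We show that, with no rate, the right condition is (2) with the square root removed. We then give a necessary and sufficient condition linking the entropy to the rate, for regular entropy bounds and regular rates up to $e^{-c\sqrt n}$. Throughout that range the critical entropy exponent stays equal to $1$. At the rate $\exp(-cn^\gamma)$, $1/2<\gamma<1$, it becomes $2\gamma$.

The statements are in Section 2, explicit cases in Section 3, and the proofs in Section 4.

## 2. Main results

**Definition 1.** The bracketing number $N_{[\,]}(\varepsilon,\|\cdot\|,\mathscr F)$ is the least number of pairs of measurable functions $l\le u$, with $\|u-l\|<\varepsilon$, such that every $f\in\mathscr F$ satisfies $l\le f\le u$ for one of the pairs.

A *rate* is a nondecreasing function $R:[1,\infty)\to(0,\infty)$ tending to infinity. An *entropy bound* is a nonincreasing function $H:(0,1]\to(0,\infty)$. All sequences are strictly stationary. We use one hypothesis on the sequence and one on the class.

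**M$(R,X)$.** $\rho^*(n)\le e^{-R(n)}$ for all large $n$.

**E$(H,\mathscr F)$.** $\mathscr F\subset L^2(P)$ and $\log N_{[\,]}(\varepsilon,\|\cdot\|_2,\mathscr F)=O(H(\varepsilon))$ as $\varepsilon\to0$.

Necessity will be proved in the following strong form.

**Definition 2.** A *counterexample for $(R,H)$* consists of a real sequence $X$ and a countable class $\mathscr F$ of functions bounded by $1$ such that

- $\rho^*(n)\le e^{-R(n)}$ for every $n\ge1$;
- $\log N_{[\,]}(\varepsilon,\|\cdot\|_\infty,\mathscr F)=O(H(\varepsilon))$;
- (1) fails, and $\mathscr F$ is not a Donsker class for $X$.

The first theorem involves no rate.

**Theorem 1.** *(a) A class $\mathscr F\subset L^2(P)$ is Donsker for a $\rho^*$-mixing sequence with marginal $P$ as soon as*

$$\int_0^1\log N_{[\,]}(\varepsilon,\|\cdot\|_2,\mathscr F)\,d\varepsilon<\infty . \tag{4}$$

*(b) If $H$ is an entropy bound with $\int_0^1H=\infty$, there are a rate $R$ and a counterexample for $(R,H)$.*

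The second theorem measures what a rate adds.

**Theorem 2.** *Let $R$ be a rate with $R(x)/\sqrt x$ nonincreasing, and let $H$ be an entropy bound.*

*(a) If*

$$\lim_{\delta\to0}\int_\delta^1\frac{H(\varepsilon)}{\sqrt{R(\varepsilon/\delta)}}\,d\varepsilon=0, \tag{5}$$

*then* M$(R,X)$ *and* E$(H,\mathscr F)$ *imply that $\mathscr F$ is Donsker for $X$.*

*(b) If $\varepsilon H(\varepsilon)$ is monotone and (5) fails, there is a counterexample for $(R,H)$.*

On the scale of powers we can cover all stretched exponential rates.

**Theorem 3.** *Let $R(x)=cx^\gamma$ and $H(\varepsilon)=\varepsilon^{-\xi}$, with $c,\xi>0$ and $0<\gamma<1$.*

*(a) If $\xi<\max(1,2\gamma)$, then* M$(R,X)$ *and* E$(H,\mathscr F)$ *imply that $\mathscr F$ is Donsker for $X$.*

*(b) If $\xi\ge\max(1,2\gamma)$, there is a counterexample for $(R,H)$.*

For $\xi=\max(1,2\gamma)$, the class in (b) satisfies (2) even in the supremum norm. It is therefore Donsker under summable $\beta$-mixing [10] and under geometric strong mixing [9]. Since $\alpha(n)\le\rho^*(n)$, the geometric rate in [9] cannot be replaced by any stretched exponential rate.

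All the counterexamples come from one construction. For a sequence $Y$ of signs, write $Z_n^Y=n^{-1/2}\sum_{i=1}^n(Y_i-\mathbb EY_i)$.

**Proposition 1.** *Let $R$ be a rate, let $n\ge2$ be a power of $2$, and let $1\le t\le\sqrt n$. Put $u_i=3+R(2^{1-i}n)$. There is a strictly stationary $\{-1,1\}$-valued sequence $Y$ with $\rho^*(g)\le e^{-R(g)}$ for all $g\ge1$ and*

$$\mathbb P\big(Z_{2n}^Y\ge t/8\big)\ge\exp\Big(-C\sum_{i\ge0:\ 2^i\le t^2}\big[(i+1)u_i+\sqrt{2^iu_i}\,\big]\Big), \tag{6}$$

*where $C$ is an absolute constant.*

The signs in this construction have a hidden bias, which is a product of independent switches, one for each dyadic scale. Each switch secures the mixing rate at its own scale, whatever the other switches do. Yet the event that they are all on is not too unlikely.

**Remark.** Parts (b) concern the worst case. A particular sequence may have larger Donsker classes. For $1/2<\gamma<1$ we settle pure powers of $\varepsilon$ only, and do not give an analogue of (5).

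## 3. Examples of application

### 3.1. Case of an unspecified rate

Condition (4) holds whenever the entropy is $O(\varepsilon^{-\xi})$ with $\xi<1$. An example is a Hölder ball of smoothness $s>d$ on $[0,1]^d$, for any marginal law [19, Section 2.7]. Theorem 1 needs no moment of the envelope beyond the second.

For comparison, Corollary 2 of [3] uses the smaller, non-interlaced coefficient $\rho(n)$. It requires $\sum\rho(2^i)<\infty$, polynomial bracketing numbers and an envelope in $L^{2+\delta}$.

### 3.2. Case of explicit rates

**Corollary 1.** *(a) Let $c,\kappa>0$. The conditions*

$$\rho^*(n)\le\exp(-c\log^\kappa n)\ \text{ for large }n,\qquad \log N_{[\,]}(\varepsilon,\|\cdot\|_2,\mathscr F)=O\big(\varepsilon^{-1}\log^{-\beta}(1/\varepsilon)\big)$$

*guarantee the Donsker property if and only if $\beta>\max(0,1-\kappa/2)$. For every polynomial rate the condition is $\beta>1/2$.*

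*(b) Let $R$ be as in Theorem 2, with $\int_1^\infty x^{-1}R(x)^{-1/2}dx<\infty$. Then* M$(R,X)$ *and* E$(H,\mathscr F)$ *guarantee the Donsker property if and only if $\varepsilon H(\varepsilon)\to0$.*

For instance, the rates $\exp(-\log^3n)$ and $\exp(-\sqrt n)$ admit exactly the same entropy bounds.

### 3.3. Case of Gaussian sequences

**Corollary 2.** *Let $X$ be a stationary Gaussian sequence whose spectral density is continuous and strictly positive on the circle. Every class $\mathscr F\subset L^2(P)$ satisfying (4) is Donsker for $X$.*

The covariances need not be summable. Arcones [2] and Corollary 3 of [3] do not assume positivity, but they impose summability conditions on the covariances and polynomial bracketing numbers. We make no claim of optimality within Gaussian models.

## 4. Proof of main results

We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on the mixing and entropy bounds but not on running parameters. We put $x^-=\max(-x,0)$. For an entropy bound $H$ and a rate $R$, set

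$$h_k=H(2^{-k}),\qquad w_k=2^{-k}h_k,\qquad b_j=R(2^j)^{-1/2},\qquad \Sigma_K=\sum_{k=0}^Kw_kb_{K-k}.$$

### 4.1. Proof of Theorem 1(a)

We first need to know how the Rosenthal constants depend on the order and on the correlation. We split the index set at random, as in [5, 7], and use the classical induction from order $p/2$ to order $p$.

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be centered and square integrable. Put $S=\sum Y_i$ and $\sigma^2=\sum\mathbb EY_i^2$. Suppose that, for some $u\ge1$ and every $I$, the maximal correlation of $(Y_i)_{i\in I}$ and $(Y_i)_{i\notin I}$ is at most $e^{-u}$. Then $\mathbb ES^2\le3\sigma^2$. If also $|Y_i|\le M$, then for $p\ge2$*

$$\|S\|_p\le7\sigma\sqrt{\ell_p}+48M\ell_p,\qquad \ell_p=p+p^2/u .$$

*Proof.* Let $\operatorname{Av}$ denote the average over all subsets $I$. Put $S_I=\sum_{i\in I}Y_i$, $T=S_I-S_{I^c}$ and $Q^2=\sum Y_i^2$. Under $\operatorname{Av}$, $T$ is a Rademacher sum with second moment $Q^2$, and

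$$2S_I=S+T,\qquad 2S_{I^c}=S-T .$$

Hence $\mathbb ES^2-\sigma^2=\operatorname{Av}\mathbb E(4S_IS_{I^c})\le e^{-u}(\mathbb ES^2+\sigma^2)$, which gives the first assertion.

For $p=2,4,8,\dots$ define $c_2=2$, $c_p=3^{1/p}c_{p/2}$ and $a_p=c_p\sqrt{\ell_p}$. Then $2\le c_p\le2\sqrt3$ and $a_p\ge3^{1/p}\sqrt2\,a_{p/2}$. We prove by induction that every bounded family as in the lemma satisfies

$$\|S\|_p\le a_p\sigma+a_p^2M. \tag{7}$$

The case $p=2$ is done. Let $p\ge4$, and put $a=a_{p/2}$, $s=\|S\|_p$ and $v=\|Q\|_p$. For $U=|2S_I|^{p/2}$ and $V=|2S_{I^c}|^{p/2}$ we have

$$\mathbb E(UV)\le\mathbb EU\,\mathbb EV+\tfrac12e^{-u}(\mathbb EU^2+\mathbb EV^2).$$

By Jensen's inequality, $\operatorname{Av}\mathbb E(UV)\ge\mathbb E|S^2-Q^2|^{p/2}\ge(s^2-v^2)_+^{p/2}$.

Bonami's inequality [4] states that $\operatorname{Av}|S\pm T|^p\le(S^2+(p-1)Q^2)^{p/2}$. So the averages of $\mathbb EU^2$ and $\mathbb EV^2$ are at most $(s^2+pv^2)^{p/2}$.

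By the induction hypothesis,

$$\mathbb EU\,\mathbb EV\le\big(\|S_I\|_{p/2}+\|S_{I^c}\|_{p/2}\big)^p\le x^p,\qquad x=\sqrt2\,a\sigma+2a^2M .$$

Altogether,

$$(s^2-v^2)_+^{p/2}\le x^p+e^{-u}(s^2+pv^2)^{p/2}.$$

If $s^2\ge4\ell_pv^2$, the left side is at least $\frac78s^p$ and the last term is at most $e^{-7u/8}s^p$. Thus $s\le3^{1/p}x$, and (7) follows.

Otherwise $s\le a_pv$. The induction hypothesis for the variables $Y_i^2-\mathbb EY_i^2$ gives $v^2\le\sigma^2+aM\sigma+a^2M^2\le(\sigma+aM)^2$, and (7) follows again.

For general $p$, round up to a power of $2$. ∎

Now let $X$ be $\rho^*$-mixing, and fix $m_0$ with $\rho^*(m_0)\le e^{-1}$. Splitting a finite set $B$ into residue classes modulo $m_0$, we get from Lemma 1

$$\operatorname{Var}\sum_{i\in B}g(X_i)\le3m_0|B|\,\|g\|_2^2 . \tag{8}$$

Put $R_X(x)=-\log\rho^*(m_0\vee\lceil x\rceil)\in[1,\infty]$ for $x>0$, and

$$\psi_n(p)=\sup\big\{\|Z_n(g)^-\|_p:\ g\ge0,\ \|g\|_2\le1\big\}.$$

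As in the independent case, lower deviations of nonnegative functions are controlled by second moments alone.

**Lemma 2.** *For $p\ge2$ and $n\ge1$,*

$$\psi_n(p)\lesssim\sqrt p+\frac p{\sqrt{R_X(\sqrt n/p)}} .$$

*Proof.* Let $m=m_0\vee\lceil\sqrt n/p\rceil$ and $\ell=p+p^2/R_X(\sqrt n/p)$, so that $\ell\le2p^2$. Since $\psi_n(p)\le\sqrt n$, we may assume $\ell\le n$. Put $a=\sqrt{n/\ell}$. Then $m\le m_0+\sqrt n/p\lesssim a$.

Let $g\ge0$ with $\|g\|_2\le1$. Cut $\{1,\dots,n\}$ into consecutive blocks $B$ of length $m$, the last possibly shorter. Put

$$V_B=\sum_{i\in B}\big(Pg-g(X_i)\big),\qquad W_B=V_B\vee(-a).$$

Then $V_B\le W_B$ and $-a\le W_B\le m$. Also $\operatorname{Var}W_B\le\mathbb EV_B^2$ and $0\le\mathbb EW_B\le\mathbb EV_B^2/a$. By (8), $\sum_B\mathbb EV_B^2\lesssim n$.

Apply Lemma 1 to the centered $W_B$, separately for odd and even blocks. This gives

$$\sqrt n\,\|Z_n(g)^-\|_p\le\Big\|\sum_B(W_B-\mathbb EW_B)\Big\|_p+\sum_B\mathbb EW_B\lesssim\sqrt{n\ell}+a\ell+\frac na\lesssim\sqrt{n\ell}.\qquad∎$$

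**Lemma 3.** *Let $\mathscr F\subset L^2(P)$ have finite bracketing numbers. Put $p_k=2+\sum_{j=0}^k\log N_{[\,]}(2^{-j},\|\cdot\|_2,\mathscr F)$ and $K_n=\lfloor\log_2\sqrt n\rfloor$. If $4^{-k}p_k\to0$ and*

$$\lim_{q\to\infty}\limsup_{n\to\infty}\sum_{k=q+1}^{K_n+q}2^{-k}\psi_n(p_k)=0, \tag{9}$$

*then $\mathscr F$ is Donsker for $X$.*

*Proof.* By (3), only (1) has to be checked. For each $j$, take a minimal cover by $2^{-j}$-brackets, and assign to each $f$ a bracket $[l_j^f,u_j^f]$ containing it. Set

$$U_kf=\min_{j\le k}u_j^f,\qquad L_kf=\max_{j\le k}l_j^f .$$

The functions $U_{k-1}f-U_kf$ and $L_kf-L_{k-1}f$ are nonnegative, with $L^2$ norm at most $2^{1-k}$. As $f$ varies, each of them ranges over at most $e^{p_k}$ functions. For $\|f-g\|_2<2^{-q}$,

$$Z_n(f-g)\le E_1+E_1'+E_2,$$

where

$$E_1=\sup_fZ_n(f-U_qf),\qquad E_1'=\sup_gZ_n(L_qg-g),\qquad E_2=\max_{\|f-g\|_2<2^{-q}}Z_n(U_qf-L_qg).$$

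*Control of $E_1$ and $E_1'$.* Let $K=K_n+q$. Since $f\le U_Kf$, we have $Z_n(f-U_Kf)\le\sqrt n\,2^{-K}\le2^{1-q}$. Therefore

$$E_1\le2^{1-q}+\sum_{k=q+1}^K\max_fZ_n(U_{k-1}f-U_kf)^- .$$

The mean of the maximum of $e^p$ nonnegative variables is at most $e$ times their largest $L^p$ norm. So the right side has mean at most $2^{1-q}+2e\sum_{k=q+1}^K2^{-k}\psi_n(p_k)$. The same bound applies to $E_1'$.

*Control of $E_2$.* The maximum involves at most $e^{2p_q}$ functions, each of norm at most $3\cdot2^{-q}$. By (3) and (8),

$$\limsup_n\mathbb P(E_2>\eta)\le\exp\Big(2p_q-\frac{\eta^24^q}{54m_0}\Big).$$

Let $q\to\infty$ and use the symmetry in $f$ and $g$ to obtain (1). ∎

*End of the proof.* Condition (4) gives $\sum2^{-k}p_k<\infty$, and Lemma 2 gives $\psi_n(p)\lesssim p$. Lemma 3 applies. ∎

### 4.2. Proof of Theorem 2(a)

Let $J(\delta)$ be the integral in (5). Cut it at the points $2^{-k}$, and use monotonicity together with $R(2x)\le\sqrt2R(x)$. We obtain $\Sigma_K\lesssim J(2^{-K-1})$, and $J(\delta)\lesssim\Sigma_K$ for $2^{-K}\le\delta\le2^{1-K}$. Hence

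$$(5)\iff\Sigma_K\to0. \tag{10}$$

Assume (5). Then $w_K\le\Sigma_K/b_0\to0$. The numbers $v_k=2^{-k}p_k$ satisfy $v_k\lesssim\sum_{i\le k}2^{-i}w_{k-i}$. Thus

$$v_k\to0,\qquad\sum_{k\le K}v_kb_{K-k}\lesssim\sum_{i\le K}2^{-i}\Sigma_{K-i}\to0 .$$

Take $q$ so large that $p_k\le2^k$ for $k>q$. By M$(R,X)$ we have $R_X\gtrsim R$ on $[1,\infty)$. So $R_X(\sqrt n/p_k)\gtrsim R(2^{K_n-k})$ for $q<k\le K_n$. Lemma 2 now gives

$$\sum_{k=q+1}^{K_n+q}2^{-k}\psi_n(p_k)\lesssim\sum_{k>q}2^{-k/2}+\sum_{k\le K_n}v_kb_{K_n-k}+\sum_{k=K_n+1}^{K_n+q}v_k .$$

The last two sums tend to zero as $n\to\infty$. This proves (9), and Lemma 3 applies. ∎

### 4.3. Proof of Theorem 3(a)

By Theorem 1 we may suppose that $1/2<\gamma<1$ and $\xi<2\gamma$. Since $p_k\lesssim2^{\xi k}$, Lemma 3 applies once we show, for large $n$, that

$$\psi_n(p)\lesssim p^{1/(2\gamma)},\qquad p\ge2. \tag{11}$$

If $p\le n^{\gamma/4}$, then $R_X(\sqrt n/p)\gtrsim n^{\gamma/4}\ge p$, and Lemma 2 gives (11).

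For $p>n^{\gamma/4}$ we use the bounded case of Theorem 1 of Merlevède, Peligrad and Rio [13]. Let $(Y_i)$ be stationary and centered, with $|Y_i|\le1$ and $\alpha(j)=O(e^{-cj^\gamma})$. Put $S_n=\sum_{i=1}^nY_i$ and $V=\sum_{j\in\mathbb Z}|\operatorname{Cov}(Y_0,Y_j)|$. Then, for $n\ge4$ and $x>1$,

$$\mathbb P(|S_n|\ge x)\le ne^{-x^\gamma/C}+\exp\Big(-\frac{x^2}{C(1+nV)}\Big)+\exp\Big(-\frac{x^2}{Cn}\exp\frac{x^{\gamma(1-\gamma)}}{C(\log x)^\gamma}\Big),$$

where $C$ depends only on the mixing bound.

For $x\ge n^{1/4}$ and $n$ large, the first and third terms are at most $e^{-x^\gamma/(2C)}$. Since $n^{1/4}\le p^{1/\gamma}$, integration gives $\|S_n\|_p\lesssim p^{1/\gamma}+\sqrt{pnV}$.

Let $g\ge0$ with $\|g\|_2\le1$. Apply this bound to the centered variables $(g\wedge a)(X_i)/a$. Here $V\lesssim a^{-2}$, because $\sum\rho^*(j)<\infty$. As $P(g-a)_+\le1/a$, we get

$$\|Z_n(g)^-\|_p\le\|Z_n(g\wedge a)\|_p+\frac{\sqrt n}a\lesssim\frac{ap^{1/\gamma}}{\sqrt n}+\sqrt p+\frac{\sqrt n}a .$$

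The choice $a=\sqrt n\,p^{-1/(2\gamma)}$ yields (11). ∎

### 4.4. Proof of Proposition 1

We shall use the theorem of Csáki and Fischer [8], a standard tool for building mixing examples (see [6]). If the $\sigma$-fields $\mathscr A_j\vee\mathscr B_j$, $j\ge1$, are independent, then

$$\rho\Big(\bigvee_j\mathscr A_j,\bigvee_j\mathscr B_j\Big)=\sup_j\rho(\mathscr A_j,\mathscr B_j). \tag{12}$$

#### 4.4.1. A single switch

Let $u\ge3$. A *$u$-ladder* is a list of laws $\mu_0,\dots,\mu_\nu$ on a finite set such that $\mu_k\ll\mu_{k-1}$ and

$$\int\Big(\frac{d\mu_k}{d\mu_{k-1}}\Big)^2d\mu_{k-1}\le e^{40u},\qquad1\le k\le\nu .$$

Its *random index* $G$ takes the value $k\in\{0,\dots,\nu\}$ with probability $\pi_k$ proportional to $e^{-41uk}$. By Cauchy–Schwarz, $(\mu_kf)^2\le e^{40u}\mu_{k-1}(f^2)$. Hence, for every $f$,

$$\sum_{k\ge1}\pi_k(\mu_kf)^2\le e^{-u}\sum_{k\ge0}\pi_k\mu_k(f^2),\qquad\text{and}\qquad\pi_\nu\ge\tfrac12e^{-41u\nu}. \tag{13}$$

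**Lemma 4.** *For $u\ge3$ and an integer $d\ge1$, there is a pair $(G,\zeta)$, with $\zeta\in\{0,1\}^d$, such that*

*(a) the coordinates of $\zeta$ are independent given $G$;*

*(b) $\mathbb E\big(\mathbb E[f(\zeta)\mid G]^2\big)\le2e^{-u}\,\mathbb Ef(\zeta)^2$ whenever $f(0)=0$;*

*(c) $\mathbb P(\zeta\ne0)\le2e^{-u}$;*

*(d) $\mathbb P(\zeta=(1,\dots,1))\ge\frac12\exp\big(-41u\log_2(4d)-41\sqrt{du}\big)$.*

*Proof.* We construct a ladder of product Bernoulli laws. For parameters $0<\theta<\theta'\le1$, the integral to be bounded is

$$D(\theta',\theta)=\Big(1+\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\Big)^d\le\Big(1+\frac{\theta'^2}\theta\Big)^d .$$

Let $J=\lceil\sqrt{d/u}\,\rceil$. The upper part of the ladder has parameters $\sin^2(\pi j/(2J))$, $1\le j\le J$, and ends at $1$. For $1\le j<J$ we have $\sin(\pi j/J)\ge2/J$. So the step from $j$ to $j+1$ satisfies

$$\theta'-\theta=\sin\frac\pi{2J}\,\sin\Big(\frac{\pi j}J+\frac\pi{2J}\Big)\le\frac\pi J\sin\frac{\pi j}J=\frac{2\pi}J\sqrt{\theta(1-\theta)} .$$

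Thus $D\le\exp(4\pi^2d/J^2)\le e^{40u}$.

Put $\theta_*=\sin^2(\pi/(2J))$ and $z=\max(1,u/d)$. The lower part has parameters

$$\theta_*\exp\big(-(2^i-1)z\big),\qquad0\le i\le\lceil\log_2(2d)\rceil,$$

listed in increasing order. Each of its steps has $\theta'^2/\theta=\theta_*e^z$. If $u\le d$, then $\theta_*\le\pi^2u/(4d)$ and $D\le e^{7u}$. If $u>d$, then $D\le(2e^{u/d})^d\le e^{2u}$.

The whole ladder has $\nu\le\log_2(4d)+\sqrt{d/u}$ steps. Since $(2d-1)z\ge u+\log d$, its smallest parameter is at most $e^{-u}/d$. Therefore $\mu_0$ gives mass at most $e^{-u}$ to the nonzero vectors, and $(\mu_0f)^2\le e^{-u}\mu_0(f^2)$ when $f(0)=0$.

Let $G$ be the random index, and let $\zeta$ have conditional law $\mu_G$. Then (a) holds, and (b) and (d) follow from (13). For (c), take $f=1_{\zeta\ne0}$ in (b) and use Jensen's inequality. ∎

#### 4.4.2. A window of length $n$

Define $I$ by $2^I\le t^2<2^{I+1}$. For $0\le i\le I$, cut $\{1,\dots,n\}$ into $2^i$ intervals of length $2^{-i}n$, called *$i$-blocks*. Take $(G_i,\zeta^i)$ from Lemma 4 with $d=2^i$ and $u=u_i$. We regard $\zeta^i$ as a function on $\{1,\dots,n\}$ which is constant on $i$-blocks.

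Put $\tau=t/(2\sqrt n)\le1/2$ and $\nu=\lceil t/\sqrt{u_I}\,\rceil$. Let $G_*$ take the value $k\in\{0,\dots,\nu\}$ with probability proportional to $e^{-41u_Ik}$. Take $G_*$ and the pairs $(G_i,\zeta^i)$ mutually independent, and define the bias

$$\Theta(x)=\frac{\tau G_*}{\nu}\prod_{i=0}^I\zeta^i(x),\qquad1\le x\le n .$$

Given all these variables, let $W_1,\dots,W_n$ be independent signs with means $\Theta(x)$. Write $\mu$ for the law of $W$, $\lambda$ for the uniform law on $\{-1,1\}^n$, and $\rho_W^*$ for the interlaced coefficient of $W$.

By Lemma 4(c),

$$q:=\mathbb P(\Theta\not\equiv0)\le2e^{-u_0}<\tfrac18,\qquad\mu\ge(1-q)\lambda. \tag{14}$$

By Lemma 4(d), and since $u_I\nu\le u_I+\sqrt{2^{I+1}u_I}$, there is an absolute constant $C$ with

$$-\log\mathbb P(\Theta\equiv\tau)\le C\sum_{i=0}^I\big[(i+1)u_i+\sqrt{2^iu_i}\,\big]. \tag{15}$$

**Lemma 5.** *We have $\rho_W^*(1)\le4e^{-u_I}$, and $\rho_W^*(2^{-i}n)\le4e^{-u_i}$ for $0\le i\le I$.*

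*Proof.* Let $f$ and $f'$ be functions of $(W_x)_{x\in A}$ and $(W_x)_{x\in B}$. Subtract constants so that $\lambda f=\lambda f'=0$. Suppose that a $\sigma$-field $\mathscr G$ makes these two vectors conditionally independent, and that

$$\mathbb E\big(\mathbb E[f\mid\mathscr G]^2\big)\le\eta\,\mathbb Ef^2,\qquad\text{and likewise for }f', \tag{16}$$

with $\eta\le1/2$. Then $|\operatorname{Cov}(f,f')|\le\eta\|f\|_2\|f'\|_2$. Also $(\mathbb Ef)^2\le\eta\,\mathbb Ef^2$, so $\mathbb Ef^2\le2\operatorname{Var}f$, and likewise for $f'$. The correlation is therefore at most $2\eta$. It remains to choose $\mathscr G$.

First let $A$ and $B$ be merely disjoint. Take $\mathscr G=\sigma(G_*,\zeta^0,\dots,\zeta^I)$. Freeze the $\zeta^i$, and let $\mu_k$ be the law of $W$ when $G_*=k$. Then $\mu_0=\lambda$ and

$$\int\Big(\frac{d\mu_k}{d\mu_{k-1}}\Big)^2d\mu_{k-1}\le\Big(1+\frac{(\tau/\nu)^2}{1-\tau^2}\Big)^n\le e^{u_I/3}.$$

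These laws form a $u_I$-ladder. Since $\mu_0f=0$, (13) gives (16) with $\eta=e^{-u_I}$.

Now let $\operatorname{dist}(A,B)\ge2^{-i}n$. Take $\mathscr G=\sigma(G_i,G_*,\zeta^j:j\ne i)$. No $i$-block meets both $A$ and $B$, so Lemma 4(a) gives the conditional independence. Freeze $G_*$ and the $\zeta^j$, $j\ne i$. Then $\mathbb E[f\mid\Theta]$ is a function of $\zeta^i$, and at $\zeta^i=0$ it equals $\lambda f=0$. Lemma 4(b) and Jensen's inequality give (16) with $\eta=2e^{-u_i}$. ∎

#### 4.4.3. Passage to a stationary sequence

We place windows by a hard-core thinning of Matérn type. Let $(\epsilon_j)_{j\in\mathbb Z}$ be independent Bernoulli variables with mean $1/n$, and put

$$\Lambda=\{j:\ \epsilon_j=1,\ \epsilon_{j+1}=\dots=\epsilon_{j+n-1}=0\}.$$

The intervals $[j,j+n-1]$, $j\in\Lambda$, are disjoint. Fill them with independent copies of $W$, each with its own bias. Fill all other sites with independent fair signs.

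The resulting sequence $Y$ is strictly stationary. It is a function of an i.i.d. sequence, with $Y_x$ depending only on indices within distance $n-1$ of $x$. Hence $\rho^*(2n)=0$. We claim that

$$\rho^*(g)\le\rho_W^*(g)+8q. \tag{17}$$

Let $f$ and $f'$ be centered functions, of variance one, of the coordinates in two finite sets at distance at least $g$. Applying (12) conditionally on $\Lambda$ gives $|\mathbb E\operatorname{Cov}(f,f'\mid\Lambda)|\le\rho_W^*(g)$. So it suffices to show that $\operatorname{Var}\Phi(\Lambda)\le8q$, where $\Phi(\Gamma)$ is the mean of $f$ when the windows start at the points of $\Gamma$.

For $j\in\Lambda$ put $\partial_j\Phi(\Lambda)=\Phi(\Lambda\setminus\{j\})-\Phi(\Lambda)$. Then

$$\partial_j\Phi(\Lambda)=\mathbb E[f\chi_j\mid\Lambda],\qquad\chi_j=\frac{d\lambda}{d\mu}(Y_j,\dots,Y_{j+n-1})-1 .$$

Given $\Lambda$, the $\chi_j$ are independent and centered. By (14), their variance is at most $q/(1-q)\le2q$. Bessel's inequality gives

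$$\mathbb E\sum_{j\in\Lambda}\big(\partial_j\Phi(\Lambda)\big)^2\le2q. \tag{18}$$

Let $\Lambda^{x,1}$ and $\Lambda^{x,0}$ be the sets obtained by forcing $\epsilon_x$ to be $1$ and $0$. Then

$$\Lambda^{x,1}\setminus\{x\}=\Lambda^{x,0}\setminus(x-n,x),$$

and $\Lambda^{x,0}$ has at most one point in $(x-n,x)$. The variable $\Phi(\Lambda)$ depends on finitely many $\epsilon_x$, so the Efron–Stein inequality [11] yields

$$\begin{aligned}\operatorname{Var}\Phi(\Lambda)&\le\sum_x\frac1n\Big(1-\frac1n\Big)\mathbb E\big(\Phi(\Lambda^{x,1})-\Phi(\Lambda^{x,0})\big)^2\\&\le2\sum_x\mathbb E\big[1_{x\in\Lambda}(\partial_x\Phi)^2\big]+\frac2n\sum_x\mathbb E\sum_{j\in\Lambda\cap(x-n,x)}(\partial_j\Phi)^2\\&\le4\,\mathbb E\sum_{j\in\Lambda}(\partial_j\Phi)^2 .\end{aligned}$$

With (18), this proves (17).

*End of the proof.* Let $1\le g<2n$. If $g\ge2^{-I}n$, choose $i\le I$ with $2^{-i}n\le g<2^{1-i}n$. Otherwise take $i=I$. By Lemma 5, (14) and (17),

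$$\rho^*(g)\le4e^{-u_i}+16e^{-u_0}\le20e^{-3}e^{-R(2^{1-i}n)}\le e^{-R(g)}.$$

The set $\Lambda$ meets $[1,n]$ with probability $(1-1/n)^{n-1}\ge1/e$. The corresponding window then lies in $[1,2n]$. Suppose that its bias is identically $\tau$, and condition on $\Lambda$ and on all the biases. The biases are nonnegative and $\mathbb EY_0\le q\tau$. So $Z_{2n}^Y$ has conditional variance at most $1$ and conditional mean at least

$$\frac{n\tau-2nq\tau}{\sqrt{2n}}\ge\frac t4 .$$

By Cantelli's inequality, $Z_{2n}^Y\ge t/8$ with conditional probability at least $1/65$. Together with (15), this gives (6). ∎

### 4.5. Proof of parts (b) of Theorems 1–3

Put $\Delta_0=h_0$ and $\Delta_k=h_k-h_{k-1}\ge0$ for $k\ge1$.

**Lemma 6.** *Suppose we are given $\eta>0$, $C_0\ge1$, integers $n_s\to\infty$, pairwise disjoint finite sets $\mathscr K_s$ of positive integers, and numbers $t_k>0$ with $\sum_{k\in\mathscr K_s}2^{-k}t_k\ge\eta$ for every $s$. Suppose that each $k\in\mathscr K_s$ satisfies $\Delta_k\ge k$ and admits a stationary sequence of signs $Y^k$ with*

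$$\rho^*(g)\le e^{-R(g)}\ \ (g\ge1),\qquad\mathbb P\big(Z_{2n_s}^{Y^k}\ge t_k/8\big)\ge e^{-C_0\Delta_k}.$$

*Then there is a counterexample for $(R,H)$.*

*Proof.* For $k\in\mathscr K=\bigcup_s\mathscr K_s$, take $N_k=\lceil e^{2C_0\Delta_k}\rceil$ copies $Y^{k,l}$ of $Y^k$, with all the sequences independent. Let $X_i=(Y_i^{k,l})_{k,l}$. By (12), $X$ has the required mixing rate. Its state space can be identified with the Cantor set, so we may regard $X$ as real valued.

Denote the coordinate functions by $x_{k,l}$, and put $x_{k,0}=0$. Define

$$\mathscr F=\Big\{\sum_{k\in\mathscr K}2^{-k-2}x_{k,l_k}:\ 0\le l_k\le N_k,\ \ l_k=0\text{ for all but finitely many }k\Big\}.$$

Fixing the $l_k$ for $k\le m$ determines a bracket of uniform width at most $2^{-m-1}$. For $2^{-m-1}<\varepsilon\le2^{-m}$ it follows that

$$\log N_{[\,]}(\varepsilon,\|\cdot\|_\infty,\mathscr F)\le\sum_{k\in\mathscr K,\,k\le m}\log(N_k+1)\le4C_0h_m\le4C_0H(\varepsilon).$$

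For $k\in\mathscr K_s$, the probability that no copy reaches $t_k/8$ at time $2n_s$ is at most $\exp(-e^k)$. These bounds sum to less than $1/2$. So, with probability at least $1/2$, some $f\in\mathscr F$ involving only the levels in $\mathscr K_s$ satisfies $Z_{2n_s}(f)\ge\eta/32$. Such an $f$ has $\|f\|_\infty\le2^{-\min\mathscr K_s}$, which tends to zero. Since $0\in\mathscr F$, (1) fails.

Convergence to a tight Gaussian process would imply equicontinuity for the intrinsic semimetric of that process [19, Example 1.5.10]. By (8), this semimetric is at most a constant times $\|\cdot\|_2$, so (1) would follow. Hence $\mathscr F$ is not Donsker. ∎

**Lemma 7.** *There is a counterexample for $(R,H)$ in each of the following cases.*

*(A) $R(x)=O(x^\gamma)$ for some $\gamma\in[1/2,1)$, and $2^{-2\gamma k}h_k\not\to0$.*

*(B) $R(x)/\sqrt x$ is nonincreasing, and $\Sigma'_K:=\sum_{k=0}^Kw_kb_{3(K-k)}\not\to0$.*

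*Proof.* (A) There is $c>0$ such that $\Delta_k\ge c\,2^{2\gamma k}$ for infinitely many $k$. For such $k$, apply Proposition 1 with $n=4^k$ and $t_k=2^k$. Here $u_i\lesssim(2^{-i}n)^\gamma$, so the sum in (6) is

$$\lesssim n^\gamma+n^{\gamma/2}\sum_{2^i\le n}2^{i(1-\gamma)/2}\lesssim n^\gamma+\sqrt n\lesssim\Delta_k .$$

Apply Lemma 6 with $\eta=1$, taking as sets $\mathscr K_s$ the singletons formed by the sufficiently large such $k$.

(B) If $w_k\not\to0$, use (A) with $\gamma=1/2$. So assume $w_k\to0$. Multiplying $R$ by a large constant and $H$ by a small one, we may also assume $R\ge1$ and $w_k\le1$. For $0\le k\le K$ put

$$a_{K,k}=2^{-k}\Delta_k\,b_{3(K-k)}\le w_kb_{3(K-k)}\le1 .$$

Then $\max_ka_{K,k}\to0$ as $K\to\infty$. Moreover,

$$\Sigma'_K=\sum_{i=0}^K2^{-i}\sum_{k\le K-i}a_{K-i,k},$$

so $\sum_ka_{K,k}\not\to0$. Let

$$\mathscr K(K)=\big\{k\le K:\ a_{K,k}\ge\max(2^{-k/3},2^{-(K-k)/6})\big\}.$$

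The indices outside $\mathscr K(K)$ contribute at most $2\sum_{j\ge0}\min(\max_ka_{K,k},2^{-j/6})$, which tends to zero. Also $\min\mathscr K(K)\to\infty$. We can therefore find $\eta>0$ and a subsequence of values of $K$ along which the sets $\mathscr K(K)$ are disjoint, avoid $0$, and satisfy $\sum_{k\in\mathscr K(K)}a_{K,k}\ge\eta$.

Fix such a $K$ and $k\in\mathscr K(K)$. Write

$$n=4^K,\qquad j=K-k,\qquad a=a_{K,k},\qquad r=R(8^j),\qquad t=t_k=2^ka .$$

Then $t\sqrt r=\Delta_k$, $r\le a^{-2}$ and $2^{2k/3}\le t\le\sqrt n$. In particular $\Delta_k\ge k$. The definition of $\mathscr K(K)$ also gives

$$\frac n{t^2}=\frac{4^j}{a^2}\le8^j,\qquad R(n)\le r\max(1,2^{k-j/2})\le a^{-2}\cdot2^ka^3=t .$$

For $2^i\le t^2$ we deduce that

$$u_i\le5R(2^{-i}n)\le5\min\big(t,\ rt\,2^{-i/2}\big).$$

Hence $u_i\le5t\sqrt r\,2^{-i/4}$ and $\sqrt{2^iu_i}\le\sqrt{5rt}\,2^{i/4}$. The sum in (6) is thus at most an absolute constant times $t\sqrt r=\Delta_k$. Since $2^{-k}t_k=a_{K,k}$, Lemma 6 applies. ∎

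*Proof of Theorem 1(b).* Here $\sum w_k=\infty$. Put

$$\varphi(y)=1+\sum_{8^k\le y}w_k,\qquad R(x)=\inf_{y\ge1}\varphi(y)\max\big(1,\sqrt{x/y}\big).$$

Then $R$ is nondecreasing and $R(x)/\sqrt x$ is nonincreasing. Also $\min(\varphi(\sqrt x),x^{1/4})\le R(x)\le\varphi(x)$. So $R$ is a rate, and

$$\Sigma'_K\ge\frac{\varphi(8^K)-1}{\sqrt{\varphi(8^K)}}\to\infty .$$

Apply Lemma 7(B). ∎

*Proof of Theorem 2(b).* If $w_k\not\to0$, apply Lemma 7(A) with $\gamma=1/2$. Otherwise the positive monotone sequence $(w_k)$ is nonincreasing. With $K'=\lfloor K/3\rfloor$ and $j'=\lfloor j/3\rfloor$, we have $w_{K-j}b_j\le w_{K'-j'}b_{3j'}$ for $0\le j\le K$. Hence $\Sigma_K\le3\Sigma'_{K'}$. By (10), $\Sigma_K\not\to0$, so Lemma 7(B) applies. ∎

*Proof of Theorem 3(b).* Apply Lemma 7(A) with $\max(\gamma,1/2)$ in place of $\gamma$. ∎

### 4.6. Other proofs

#### 4.6.1. Proof of Corollary 1

(a) After modifying $R$ and $H$ away from $x=\infty$ and $\varepsilon=0$, we may assume the regularity required in Theorem 2. We have $w_k\asymp(k+1)^{-\beta}$ and $b_j\asymp(j+1)^{-\kappa/2}$. Splitting $\Sigma_K$ at $K/2$ gives

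$$\Sigma_K\asymp K^{-\kappa/2}\sum_{k=1}^Kk^{-\beta}+K^{-\beta}\sum_{j=1}^Kj^{-\kappa/2}.$$

This tends to zero exactly when $\beta>\max(0,1-\kappa/2)$. Now use (10) and Theorem 2.

(b) Here $\sum b_j<\infty$. If $w_k\to0$, then $\Sigma_K\to0$ and Theorem 2(a) applies. If not, use Lemma 7(A) with $\gamma=1/2$. ∎

#### 4.6.2. Proof of Corollary 2

We recall the classical argument. By Kolmogorov and Rozanov [12], the maximal correlation of two jointly Gaussian vectors equals their largest linear correlation. Let $\phi$ be the spectral density. Let $a$ and $b$ be trigonometric polynomials whose sets of frequencies are at distance at least $n$. Then $\int a\bar b\,T=0$ for every trigonometric polynomial $T$ of degree less than $n$. Consequently

$$\rho^*(n)\le\frac{\inf_T\|\phi-T\|_\infty}{\min\phi}\longrightarrow0,$$

and Theorem 1(a) applies. ∎
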